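# The information cost of posterior robustness in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior robustness means that extremely large outliers disappear from the posterior distribution. For univariate data it costs almost no efficiency. We show that it is expensive in Gaussian graphical models, as long as the posterior is coherent under sequential updating. A Gaussian observation carries $p+|E|$ units of information about the precision matrix of a graph with $p$ vertices and edge set $E$. We prove that, for every graph and every smooth loss function, a correctly centered general posterior that rejects outliers uniformly retains at most $2p$ units in the worst case. For the complete graph, the minimax value is $(2\log 2)p+O(\sqrt p)$ out of $p(p+1)/2$. For affine equivariant posteriors, the usual definition of posterior robustness suffices and the cost is paid at every parameter value: the asymptotic variance of each partial correlation is multiplied by at least $(p+2)/2$. We also construct a radial $\gamma$-posterior that comes arbitrarily close to this factor. It is coherent, asymptotically calibrated, and robust to any number of outliers.

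## 1 Introduction

Conditional independence among continuous variables is commonly described by the zeros of a precision matrix $\Omega=(\omega_{jk})$. In the Gaussian graphical model, the observations are independent and
$$
y_i\sim\mathcal N_p(0,\Omega^{-1}),\qquad i=1,\dots,n. \tag{1}
$$
Bayesian methods such as that of Wang (2012) quantify the uncertainty about $\Omega$, but a few outliers can destroy their conclusions. A natural requirement is *posterior robustness*: as the outliers move to infinity, the posterior should converge to the one computed without them. For a univariate response, this is achieved by replacing the far tails of the normal density with log-Pareto tails (Desgagné, 2015; Gagnon et al., 2020; Hamura et al., 2022). The resulting posterior can be updated sequentially, does not depend on the units of measurement, and is nearly efficient on clean data.

However, these properties have been hard to combine for multivariate data. Onizuka and Hashimoto (2025) obtained posterior robustness for $\Omega$ from the $\gamma$-divergence (Fujisawa and Eguchi, 2008; Hirose et al., 2017), with no restriction on the number of outliers. They noted that their posterior is not coherent under sequential updating, and they reported the failure of posterior robustness for three coherent alternatives. Hamura et al. (2025) treated elementwise outliers and showed by example that a common heavy-tailed scale can fail. Arashi and Sadeghkhani (2026) proved that Gaussian scale mixtures with polynomial or log-Pareto tails retain the direction of an outlier, and they removed it by adding a component of fixed shape. These results concern particular constructions. They leave open whether a better likelihood or loss function could do for a precision matrix what log-Pareto tails do for a variance.

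In this paper, we answer this question in the negative and determine the size of the obstruction. We study all general posteriors in the sense of Bissiri et al. (2016) that have a smooth loss.

- Theorem 1 shows that uniform rejection of outliers limits the worst-case information per observation to $2p$, however many edges the graph has. It assumes no invariance and holds for non-decomposable graphs as well.
- Theorem 2 finds the sharp constant, $2\log2$, for large complete graphs.
- Theorems 3 and 4 solve the affine equivariant case exactly. The best efficiency for a partial correlation is $2/(p+2)$.

To our knowledge, these are the first efficiency bounds implied by posterior robustness. The proof of Theorem 1 uses group averaging in the manner of Hunt and Stein (see Bondar and Milnes, 1981). A transitive group is available only for homogeneous graphs (Letac and Massam, 2007; Draisma et al., 2013). We reach all graphs by realizing the edge shift of Kelmans (1981) as a limit of linear changes of variables, an idea familiar from algebraic shifting (Kalai, 2002).

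Section 2 contains the definitions and the four theorems. Section 3 relates them to existing robust posteriors, and Section 4 discusses their scope. Auxiliary results are proved in Appendix A.

## 2 Information in robust Bayesian graphical models

### 2.1 General posterior distributions

Let $G$ be an undirected graph on $\{1,\dots,p\}$ with edge set $E$. Let $L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$, and put $d=\dim L_G=p+|E|$. The parameter space is $\Theta_G=L_G\cap M^+$, where $M^+$ is the cone of positive definite matrices. Gradients and norms at $\Omega$ refer to the Fisher inner product
$$
\langle A,B\rangle_\Omega=\tfrac12\operatorname{tr}(\Omega^{-1}A\Omega^{-1}B),\qquad A,B\in L_G.
$$
We write $f(y\mid\Omega)$ and $\mathbb E_\Omega$ for the density and expectation under (1). The score $s=\nabla\log f$ satisfies $\mathbb E_\Omega\|s\|^2=d$.

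A *loss* is a real function $\ell(\Omega,y)$, defined for $y\ne0$, that is Borel in $y$ and continuously differentiable in $\Omega$. Its general posterior given data $\mathcal D$ is
$$
\pi_\ell(\Omega\mid\mathcal D)\propto\exp\Big\{-\sum_{y\in\mathcal D}\ell(\Omega,y)\Big\}\pi(\Omega). \tag{2}
$$
This is the coherent update of Bissiri et al. (2016), with the learning rate absorbed in $\ell$. It includes the ordinary posterior of any smooth positive model for independent, identically distributed observations indexed by $\Omega$.

Put $\psi=-\nabla\ell$. We call $\ell$ *centered* if
$$
\mathbb E_\Omega\|\psi(\Omega,y)\|^2<\infty\quad\text{and}\quad\mathbb E_\Omega\psi(\Omega,y)=0\qquad\text{for all }\Omega\in\Theta_G.
$$
This is the first-order condition for (2) to concentrate at the true value on clean data.

In orthonormal coordinates, let $H=\mathbb E_\Omega[\psi s^\top]$ and $K=\mathbb E_\Omega[\psi\psi^\top]$. Under the usual regularity conditions, $H$ is the Hessian of the expected loss. The posterior is then approximately normal with covariance $H^{-1}/n$, and its center has sampling covariance $H^{-1}KH^{-1}/n$ (Chernozhukov and Hong, 2003; Marusic et al., 2025). Credible intervals for all smooth functionals therefore have at least their nominal asymptotic coverage exactly when $K\preceq H$. We use these facts only to interpret our bounds.

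**Definition 1 (Information).** The information of a centered loss is
$$
\mathcal I_\ell(\Omega)=2\operatorname{tr}H-\operatorname{tr}K=d-\mathbb E_\Omega\|\psi-s\|^2 .
$$

The Gaussian likelihood has $\mathcal I_\ell=d$, one unit per parameter. A calibrated posterior, meaning one with $K=H$, has $\mathcal I_\ell=\operatorname{tr}H$. This is the sum of its efficiencies in $d$ orthogonal directions.

### 2.2 Posterior robustness

Let $\mathcal D$ consist of fixed data $\mathcal D^*$ and outliers $a_i+\lambda b_i$ with $b_i\neq0$. We use the definition adopted by Onizuka and Hashimoto (2025).

**Definition 2 (Posterior robustness).** A proper posterior is robust if $\pi(\cdot\mid\mathcal D)\to\pi(\cdot\mid\mathcal D^*)$ in $L_1$ as $\lambda\to\infty$.

This definition allows the Mahalanobis distance at which an observation is rejected to vary without bound over $\Theta_G$. We also use a version that excludes this. Let $\delta$ be the Riemannian distance on $M^+$ induced by the Fisher inner product.

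**Definition 3 (Uniform posterior robustness).** The residual influence of $\ell$ is $\kappa=\lim_{R\to\infty}\kappa_R$, where
$$
\kappa_R=\sup\{|\ell(\Omega',y)-\ell(\Omega,y)|:\ \Omega,\Omega'\in\Theta_G,\ \delta(\Omega,\Omega')\le1,\ y^\top\Omega y\ge R\}.
$$
The posterior (2) is uniformly robust if $\kappa=0$.

Thus $\kappa$ is the largest change that an arbitrarily remote outlier makes in the log posterior odds of two neighboring precision matrices. For $p=1$, log-Pareto-tailed models have $\kappa=0$, because their loss in the tails is a multiple of $\log\log(\omega y^2)$ plus a function of $y$.

### 2.3 Theoretical properties

Our main result holds for an arbitrary graph.

**Theorem 1.** *For every graph $G$ and every centered loss with finite residual influence $\kappa$,*
$$
\inf_{\Omega\in\Theta_G}\mathcal I_\ell(\Omega)\le 2p+4\kappa|E|^{3/4}.
$$

The proof uses two lemmas, both proved in Appendix A. The first replaces $G$ by a homogeneous graph. We write $N[j]$ for the set consisting of $j$ and its neighbors.

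**Lemma 1.** *There is a graph $G_0$ with $p$ vertices and $|E|$ edges that has the following properties.*

1. *If $k<j$ are adjacent in $G_0$, then $N[j]\subseteq N[k]$.*
2. *There are nonsingular matrices $B_m$ and linear isomorphisms $\Phi_m:L_{G_0}\to B_m^\top L_GB_m$ such that $\Phi_m(A)\to A$ for all $A\in L_{G_0}$.*

For the complete graph we take $G_0=G$, $B_m=I$ and $\Phi_m(A)=A$.

Let $\mathrm{pa}(j)$ be the set of neighbors $k<j$ in $G_0$, and let $\nu_j$ be its size. By the first property, $\mathrm{pa}(j)\cup\{j\}$ is a clique, and $k\in\mathrm{pa}(j)$ implies $\mathrm{pa}(k)\subseteq\mathrm{pa}(j)$. Hence
$$
\mathfrak t=\{X\in\mathbb R^{p\times p}:X_{jk}=0\text{ unless }k\in\mathrm{pa}(j)\cup\{j\}\}
$$
is a $d$-dimensional algebra of lower triangular matrices. Its elements with positive diagonal form a solvable group $\mathcal T$. We give $\mathfrak t$ the inner product with norm
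$$
\|X\|^2=\tfrac12\operatorname{tr}\{(X+X^\top)^2\}=2\sum_jX_{jj}^2+\sum_{k<j}X_{jk}^2 .
$$

The clique property gives $X^\top Y+Y^\top X\in L_{G_0}$ for $X,Y\in\mathfrak t$. So for $g\in\mathcal T$ we have $g^\top g\in\Theta_{G_0}$, and $X\mapsto g^\top(X+X^\top)g$ is an isometry of $\mathfrak t$ onto the tangent space at $g^\top g$. In these coordinates, with $z=gy$, the score is the element $S(z)$ defined by
$$
\langle S(z),X\rangle=\operatorname{tr}X-z^\top Xz .
$$

Let $P_z$ be the orthogonal projection of $\mathfrak t$ onto $\{X:Xz=0\}$. These are the directions in which the parameter moves while the standardized observation stays fixed. The second lemma says that a robust loss cannot use them on average.

**Lemma 2.** *Let $\ell$ be centered, with $\kappa<\infty$ and $\mathcal I_*:=\inf_\Omega\mathcal I_\ell(\Omega)\ge0$. There is a measurable map $\Psi:\mathbb R^p\to\mathfrak t$ such that, for $z\sim\mathcal N_p(0,I)$:*

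- *(a) $\mathbb E\|\Psi-S\|^2\le d-\mathcal I_*$;*
- *(b) $\mathbb E\Psi=0$;*
- *(c) $\|P_z\Psi(z)\|\le\kappa$ almost surely;*
- *(d) if $G$ is complete, then for almost every $z_1$ and all $j,k\ge2$, we have $\partial_k\Psi_{j1}=\partial_j\Psi_{k1}$ as distributions in $(z_2,\dots,z_p)$.*

**Proof of Theorem 1:** We may assume $\mathcal I_*\ge0$. Define $V_j(z)\in\mathfrak t$ by $\langle V_j,X\rangle=(Xz)_j$. This matrix is supported on row $j$, with diagonal entry $z_j/2$ and entries $z_k$ for $k\in\mathrm{pa}(j)$. The $V_j$ are orthogonal and span the kernel of $P_z$. Moreover,
$$
\|V_j\|^2=Q_j:=\frac{z_j^2}{2}+\sum_{k\in\mathrm{pa}(j)}z_k^2,\qquad S=\frac12I-\sum_jz_jV_j .
$$

Put $\beta_j=\max(\nu_j-1/2,0)$ and $S'=\operatorname{diag}(\beta)-\sum_jz_jV_j$. Since $S'-S$ is constant, (a) and (b) give
$$
\mathcal I_*\le 2\mathbb E\langle\Psi,S\rangle-\mathbb E\|\Psi\|^2=2\mathbb E\langle\Psi,S'\rangle-\mathbb E\|\Psi\|^2. \tag{3}
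$$
We have $\langle S',V_j\rangle=z_j(\beta_j-Q_j)$ and $\|P_zS'\|\le\|\operatorname{diag}(\beta)\|$. Completing the square on the kernel of $P_z$ and using (c) on its range, we obtain
$$
\mathcal I_*\le\sum_j\mathbb E\frac{z_j^2(Q_j-\beta_j)^2}{Q_j}+2\kappa\Big(2\sum_j\beta_j^2\Big)^{1/2}. \tag{4}
$$

Write $\mathbb E_j[\,\cdot\,]=\mathbb E[z_j^2\,\cdot\,]$. Under $\mathbb E_j$ the coordinates remain independent and $z_j^2\sim\chi^2_3$, so $\mathbb E_jQ_j=\nu_j+3/2$. If $\nu_j=0$, the $j$th summand in (4) equals $3/2$. If $\nu_j\ge1$, the inequality $(1+x)^2\ge1+2x$ gives
$$
\mathbb E_jQ_j^{-1}=\int_0^\infty(1+x)^{-3/2}(1+2x)^{-\nu_j/2}dx\le\int_0^\infty(1+2x)^{-\nu_j/2-3/4}dx=\frac1{\beta_j}.
$$
The summand is then $\mathbb E_jQ_j-2\beta_j+\beta_j^2\mathbb E_jQ_j^{-1}\le\nu_j+3/2-\beta_j=2$.

Finally, $\sum_j\nu_j=|E|$, and the clique property gives $\nu_j\le\sqrt{2|E|}$. The last term of (4) is therefore at most $2^{7/4}\kappa|E|^{3/4}\le4\kappa|E|^{3/4}$. ∎

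**Corollary 1.** *Suppose that $\ell$ is centered and uniformly robust, and that at every $\Omega$ the matrix $H$ is symmetric positive definite with $K\preceq H$. Then*
$$
\sup_{\Omega\in\Theta_G}\frac1d\operatorname{tr}H^{-1}\ge\frac{p+|E|}{2p}.
$$

**Proof:** We have $\operatorname{tr}H\le\mathcal I_\ell$ and $\operatorname{tr}H^{-1}\ge d^2/\operatorname{tr}H$. Apply Theorem 1. ∎

The quantity $d^{-1}\operatorname{tr}H^{-1}$ is the average posterior variance relative to that of the Gaussian posterior. If the credible intervals are valid, its worst-case value must grow linearly with the average degree, even when the graph is known and the data contain no outliers.

A bounded residual influence does not remove the difficulty. For the complete graph, Theorem 1 bounds the worst-case fraction of information retained by $O(p^{-1}+\kappa p^{-1/2})$.

### 2.4 The sharp constant for the complete graph

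Continuous shrinkage priors, including the graphical lasso prior, are supported on all of $M^+$. In this case we can identify the minimax information.

**Theorem 2.** *For the complete graph,*
$$
\sup_\ell\inf_{\Omega\in M^+}\mathcal I_\ell(\Omega)=(2\log2)\,p+O(\sqrt p),
$$
*where the supremum is over centered, uniformly robust losses. The same formula holds if $\ell$ must also be bounded and have an expected value that is uniquely minimized at the true parameter.*

**Proof:** Here $\mathrm{pa}(j)=\{1,\dots,j-1\}$, and all implied constants are absolute. Both bounds use the identity
$$
\sigma_p:=\sum_j\sum_{k\neq j}\frac{2j}{(j+k)^2}=\sum_{k<j}\frac{2}{j+k}=(2\log2)p+O(\log p).
$$

*Upper bound.* Assume $\mathcal I_*\ge0$ and take $\Psi$ from Lemma 2. By (c), $\Psi=\sum_jv_jV_j$ for some functions $v_j(z)$. The diagonal entries are $v_jz_j/2$, so $v_jz_j$ is square integrable and has mean zero. Thus (3) becomes
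$$
\mathcal I_*\le\sum_j\mathbb E\big[-2v_jz_jQ_j-v_j^2Q_j\big]. \tag{5}
$$

For $j\ge2$ we have $\Psi_{j1}=v_jz_1$. Test (d) against $z_jz_k$ times the standard normal density. A cutoff argument justifies this, since $v_j(z_1,\cdot)$ is square integrable under the Gaussian law for almost every $z_1$. Dividing by $z_1$ and taking expectations gives
$$
\mathbb E[v_jz_j(z_k^2-1)]=\mathbb E[v_kz_k(z_j^2-1)],\qquad j,k\ge2 .
$$

Each such term in (5) can therefore be shared between $j$ and $k$ in the proportion $j:k$. It follows that $\sum_j\mathbb E[v_jz_jQ_j]=\sum_j\mathbb E[v_jz_jR_j]$, where $R_1=z_1^2/2$ and
$$
R_j=\frac{z_j^2}2+z_1^2+\sum_{k\ge2,\,k\ne j}\frac{j}{j+k}(z_k^2-1),\qquad j\ge2.
$$
Completing the square now gives $\mathcal I_*\le\sum_j\mathbb E_j[R_j^2/Q_j]$.

Since $\sum_kj^2/(j+k)^2\le j$, independence yields
$$
\mathbb E_jR_j^2=\sum_{k\ne j}\frac{2j^2}{(j+k)^2}+O(1),\qquad\mathbb E_jR_j^4=O(j^2).
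$$
For $j\ge10$ we also have $\mathbb E_j(Q_j-j)^4=O(j^2)$ and $\mathbb E_jQ_j^{-4}=O(j^{-4})$, so $\mathbb E_j(Q_j^{-1}-j^{-1})^2=O(j^{-3})$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_j[R_j^2/Q_j]=\sum_{k\neq j}\frac{2j}{(j+k)^2}+O(j^{-1/2}).
$$
The terms with $j<10$ are $O(1)$ because $z_j^2/Q_j\le2$. Hence $\mathcal I_*\le\sigma_p+O(\sqrt p)$.

*Lower bound.* Consider losses $\ell(g^\top g,y)=q(gy)$ with $g\in\mathcal T$. If such a loss is centered, its information at every $\Omega$ equals the right side of (5) with $v=-\nabla q$. We start from
$$
q_\infty(z)=\sum_{k<j}\frac{(z_j^2-1)(z_k^2-1)}{2(j+k)}+\sum_j\frac{z_j^4-6z_j^2+3}{8j}.
$$

For fixed $j$, put $\xi_j=z_j^2-3$ and $\xi_k=z_k^2-1$ for $k\ne j$. These variables are independent with mean zero under $\mathbb E_j$. We have
$$
\partial_jq_\infty=z_jA_j,\qquad A_j=\sum_k\frac{\xi_k}{j+k},\qquad Q_j=j+\frac12+\frac{\xi_j}2+\sum_{k<j}\xi_k .
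$$
The $j$th term of (5) is thus
$$
2\mathbb E_j[A_jQ_j]-\mathbb E_j[A_j^2Q_j]=\sum_{k<j}\frac4{j+k}-\sum_{k\ne j}\frac{2j}{(j+k)^2}+O(j^{-1}),
$$
and the sum over $j$ is $\sigma_p+O(\log p)$.

It remains to truncate $q_\infty$, which tends to $+\infty$ as $\|z\|\to\infty$. Let $\eta$ be smooth, concave and nondecreasing, with $\eta(x)=x$ for $x\le1$ and $\eta$ constant on $[2,\infty)$. For $R\ge1$, the function $q_R=R\,\eta(q_\infty/R)$ is constant outside a compact set and increases to $q_\infty$ as $R\to\infty$.

For $\Sigma\succeq0$, let $\bar q_R(\Sigma)$ be the mean of $q_R$ under $\mathcal N_p(0,\Sigma)$. With $\Delta=\Sigma-I$,
$$
\bar q_\infty(\Sigma)=\frac14\sum_{j,k}\frac{\Delta_{jj}\Delta_{kk}+2\Delta_{jk}^2}{j+k}.
$$
This quadratic form is positive definite, because $1/(j+k)=\int_0^\infty e^{-jx}e^{-kx}dx$ is a Gram matrix.

The convergence $\bar q_R\to\bar q_\infty$ is uniform on compact sets and holds in $C^2$ near $I$. Also $\bar q_R(I)\le0$, while $\bar q_R(\Sigma)\ge\bar q_1(\Sigma)\to\eta(2)\ge1$ as $\|\Sigma\|\to\infty$. For large $R$, therefore, $\bar q_R$ has a unique minimizer $\Sigma_R$, and $\Sigma_R\to I$. It is diagonal because $q_R$ is even in each coordinate.

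Take $q(z)=q_R(\Sigma_R^{1/2}z)$. The resulting loss and its gradient are bounded, and its expected value is uniquely minimized at the true parameter. It is therefore centered. It has $\kappa=0$, since $\delta(\Omega,\Omega')\le1$ implies $y^\top\Omega'y\ge e^{-\sqrt2}y^\top\Omega y$. By dominated convergence, its information tends to that of $q_\infty$ as $R\to\infty$. ∎

### 2.5 Affine equivariant posteriors

A loss on $M^+$ is *affine equivariant* if $\ell(B^\top\Omega B,B^{-1}y)-\ell(\Omega,y)$ is free of $\Omega$ for every nonsingular $B$. Equivalently, transforming the data and the prior transforms the posterior in the same way. For such losses, Definition 2 suffices and the bound holds at every parameter value.

Let $J$ be the operator on the tangent space at $\Omega$ that equals $1$ on multiples of $\Omega$ and $2/(p+2)$ on their orthogonal complement. Since $d-1=(p-1)(p+2)/2$, we have $\operatorname{tr}J=p$.

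**Theorem 3.** *Let $p\ge2$, and let $\ell$ be a centered, affine equivariant loss on $M^+$. Suppose that (2) satisfies Definition 2 for some positive prior density. Then*
$$
\ell(\Omega,y)=\rho(y^\top\Omega y)+c(y)
$$
*for some functions $\rho$ and $c$. With $h(t)=2t\rho'(t)$ and $T\sim\chi_p^2$, we have $\mathbb Eh(T)=0$ and*
$$
H=\frac{\mathbb E[Th(T)]}{2p}J,\qquad K=\frac{\mathbb E[h(T)^2]}{2p}J. \tag{6}
$$
*Consequently, $\mathcal I_\ell(\Omega)\le p$ for all $\Omega$, and $H^{-1}KH^{-1}\succeq J^{-1}$ whenever $H\neq0$.*

**Proof:** Equivariance gives $\psi(B^\top\Omega B,B^{-1}y)=B^\top\psi(\Omega,y)B$. In particular, $\psi(I,z)$ commutes with every orthogonal matrix that fixes $z$. Hence, with $t=y^\top\Omega y$,
$$
\psi(\Omega,y)=\alpha(t)\Omega-h(t)\,\Omega yy^\top\Omega/t
$$
for continuous functions $\alpha$ and $h$. Equivalently, $-2\,\mathrm d\ell=\alpha(t)\,\mathrm d\log|\Omega|-h(t)\,\mathrm d\log t$.

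Take $y=(1,0,\dots,0)^\top$ and $\Omega=\operatorname{diag}(e^x,e^{w-x},1,\dots,1)$. The function $F(x,w)=-2\ell$ has $\partial_xF=-h(e^x)$ and $\partial_wF=\alpha(e^x)$. By the first identity, $F(x,w)-F(0,w)$ is free of $w$. By the second, $\alpha$ is then constant. Thus
$$
\ell(\Omega,y)=-\frac\alpha2\log|\Omega|+\rho(y^\top\Omega y)+c(y).
$$

Now add a single outlier $\lambda b$. The ratio of the two posterior densities is
$$
c_\lambda|\Omega|^{\alpha/2}\exp\{-\rho(\lambda^2b^\top\Omega b)\}
$$
for a constant $c_\lambda$. By Definition 2, it tends to one almost everywhere along a subsequence. By Fubini's theorem, it does so almost everywhere on some slice $\{\Omega\in M^+:b^\top\Omega b=t_0\}$. Then $|\Omega|^{\alpha/2}$ is constant almost everywhere on that slice. Since $p\ge2$, this forces $\alpha=0$.

It suffices to compute $H$ and $K$ at $\Omega=I$. Write $y=\sqrt T\,u$, where $u$ is uniform on the sphere and independent of $T$. Then $\psi=-h(T)uu^\top$ and $s=I-Tuu^\top$, so centering means $\mathbb Eh(T)=0$. Formula (6) follows from
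$$
\mathbb E[(u^\top Au)(u^\top Bu)]=\frac{2\operatorname{tr}(AB)+\operatorname{tr}A\operatorname{tr}B}{p(p+2)}=\frac2p\langle A,JB\rangle_I .
$$
Finally, (6) gives $\mathcal I_\ell=p-\frac12\mathbb E[\{h(T)-(T-p)\}^2]$ and $H^{-1}KH^{-1}=J^{-1}/\operatorname{corr}(h(T),T)^2$. ∎

A partial correlation is unchanged when $\Omega$ is multiplied by a constant, so its gradient is orthogonal to $\Omega$. Its asymptotic sampling variance is therefore at least $(p+2)/2$ times the Gaussian value, whatever the learning rate. The factor is $5$ for $p=8$ and $26$ for $p=50$.

The direction $y/\|y\|$ carries the fraction $p/(p+2)$ of the information about the shape of $\Omega$, which is the efficiency of the estimator of Tyler (1987). Theorem 3 says that a coherent, equivariant and robust posterior loses at least this amount on every observation.

For large $p$, the bound $p$ is smaller than the minimax value in Theorem 2. Full equivariance is thus not minimax here, as James and Stein (1961) found for covariance estimation.

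### 2.6 Radial $\gamma$-posterior distribution

The conditional likelihood of $\|y\|$ given $y/\|y\|$ is proportional to $\Lambda(y^\top\Omega y)$, where
$$
\Lambda(t)=(t/p)^{p/2}e^{-(t-p)/2}\in[0,1].
$$
Applying the power transformation behind the $\gamma$-divergence to this likelihood gives the *radial $\gamma$-posterior*
$$
\pi_{\mathrm R}(\Omega\mid\mathcal D)\propto\exp\Big\{\frac{w_\gamma}{\gamma}\sum_{i=1}^n\Lambda(y_i^\top\Omega y_i)^\gamma\Big\}\pi(\Omega),\qquad\gamma>0. \tag{7}
$$
Its learning rate $w_\gamma$ and a constant $e_\gamma$ are defined by
$$
w_\gamma=\frac{(1+2\gamma)M_\gamma}{(1+\gamma)M_{2\gamma}},\qquad e_\gamma=\frac{w_\gamma M_\gamma}{1+\gamma},\qquad M_\gamma=\mathbb E\Lambda(T)^\gamma=\frac{(2e/p)^{\gamma p/2}\,\Gamma((1+\gamma)p/2)}{(1+\gamma)^{(1+\gamma)p/2}\,\Gamma(p/2)}.
$$

**Theorem 4.** *Let $\pi$ be a proper prior density on $M^+$.*

1. *The posterior (7) is proper, affine equivariant and uniformly robust. It satisfies Definition 2 for any number of outliers.*
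2. *Its loss is centered and $H=K=e_\gamma J$, where $e_\gamma\to1$ as $\gamma\to0$.*
3. *Suppose that (1) holds at $\Omega_0$, and that $\pi$ is continuous and positive there. Then the total variation distance between the posterior of $\sqrt n(\Omega-\Omega_0)$ and $\mathcal N(Z_n,H^{-1})$ tends to zero in probability. Here $Z_n=n^{-1/2}H^{-1}\sum_i\psi(\Omega_0,y_i)$ converges in law to $\mathcal N(0,H^{-1})$.*

**Proof:** The loss depends only on $y^\top\Omega y$ and vanishes as this quantity tends to infinity. This gives equivariance and $\kappa=0$. Each observation contributes a factor in $[1,e^{w_\gamma/\gamma}]$, and the factor of an outlier tends to one for every $\Omega$. Dominated convergence proves the rest of the first statement.

For the second, $h(t)=w_\gamma(t-p)\Lambda(t)^\gamma$. Weighting the law of $T$ by $\Lambda(T)^\gamma$ gives the law of $\chi^2_{(1+\gamma)p}/(1+\gamma)$, which has mean $p$ and variance $2p/(1+\gamma)$. Hence
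$$
\mathbb Eh(T)=0,\qquad\mathbb E[Th(T)]=\frac{2pw_\gamma M_\gamma}{1+\gamma},\qquad\mathbb E[h(T)^2]=\frac{2pw_\gamma^2M_{2\gamma}}{1+2\gamma}.
$$
The computation of (6) now gives $H=K=e_\gamma J$. Also $M_\gamma\to1$ as $\gamma\to0$.

For the third, we may take $\Omega_0=I$. Integrating over the radius gives
$$
\mathbb E_I\Lambda(y^\top\Omega y)^\gamma=M_\gamma\,\mathbb E\Big[x^{\gamma p/2}\Big(\frac{1+\gamma}{1+\gamma x}\Big)^{(1+\gamma)p/2}\Big],\qquad x=u^\top\Omega u .
$$
The bracket is uniquely maximized at $x=1$ and vanishes at infinity. The expected loss is therefore continuous on the positive semidefinite cone, has a unique and negative minimum at $I$, and tends to zero as $\|\Omega\|\to\infty$.

The superlevel sets of $y\mapsto\Lambda(y^\top\Omega y)$ are intersections of two half-spaces in $yy^\top$. They form a Vapnik–Chervonenkis class, so the average loss converges uniformly over $M^+$. The posterior mass outside any fixed neighborhood of $I$ thus tends to zero.

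Near $I$, the first three derivatives of the loss are bounded uniformly in $y$. With $A=\sqrt n(\Omega-I)$, the exponent in (7) minus its value at $I$ is
$$
\langle HZ_n,A\rangle-\tfrac12\langle HA,A\rangle+\|A\|^2\{o_P(1)+O(\|A\|/\sqrt n)\},
$$
where the $o_P(1)$ term is uniform in $A$. On a small enough neighborhood of $I$, the remainder is at most $\frac14\langle HA,A\rangle$ with probability tending to one. Since $Z_n$ is tight, dominated convergence gives the normal approximation. The limit of $Z_n$ follows from the central limit theorem and $K=H$. ∎

The bounds in Theorem 3 are therefore sharp. By Stirling's formula, $e_\gamma\to(1+2\gamma)^{3/2}/(1+\gamma)^3$ as $p\to\infty$, which is about $0.988$ for $\gamma=0.1$.

## 3 Comparison with existing methods

### 3.1 MAP $\gamma$-posterior

The posterior of Onizuka and Hashimoto (2025) is
$$
\pi_\gamma(\Omega\mid\mathcal D)\propto|\Omega|^{1/(2+2\gamma)}\Big\{\frac1n\sum_{i=1}^ne^{-\gamma y_i^\top\Omega y_i/2}\Big\}^{1/\gamma}\pi(\Omega).
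$$
It is not of the form (2), so our bounds do not apply to it. However, it does not accumulate information.

**Proposition 1.** *Suppose that $\int|\Omega|^{1/(2+2\gamma)}\pi(\Omega)d\Omega<\infty$ and that (1) holds at $\Omega_0$. As $n\to\infty$, $\pi_\gamma(\cdot\mid\mathcal D)$ converges almost surely in $L_1$ to the density proportional to*
$$
|\Omega|^{1/(2+2\gamma)}\,|I+\gamma\Omega_0^{-1}\Omega|^{-1/(2\gamma)}\,\pi(\Omega).
$$

This concerns the density itself, not the weighted bootstrap used in their computations.

### 3.2 Coherent $\gamma$-posterior

The transformed $\gamma$-divergence of Nakagawa and Hashimoto (2020) gives a general posterior whose loss is, up to an additive constant, a negative multiple of
$$
|\Omega|^{\gamma/(2+2\gamma)}e^{-\gamma y^\top\Omega y/2}.
$$
Replacing $(\Omega,y)$ by $(r\Omega,y/\sqrt r)$ multiplies this loss by $c=r^{p\gamma/(2+2\gamma)}$. It multiplies $H$ by $c$ and $K$ by $c^2$. The efficiency of the point estimate is unchanged, but the coverage of credible intervals depends on the units of measurement, and $\inf_\Omega\mathcal I_\ell=-\infty$. This is why Definition 1 takes calibration into account.

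### 3.3 Heavy-tailed and contamination models

Every smooth positive elliptical likelihood has $\alpha=1$ in the proof of Theorem 3. That part of the proof does not use centering, so no such model is posterior robust for $p\ge2$. For scale mixtures, this failure was found by Hamura et al. (2025) and Arashi and Sadeghkhani (2026).

A contamination model $(1-\varepsilon)f(y\mid\Omega)+\varepsilon f_1(y)$ with a fixed heavy-tailed $f_1$ is not equivariant. Models of this kind can reject outliers under conditions on the prior and the number of outliers (Hamura et al., 2024; Arashi and Sadeghkhani, 2026). For $p\ge2$, the rejection is not uniform.

To see this, take $y=(1,0,\dots,0)^\top$, $\Omega=\operatorname{diag}(R,r,\dots,r)$ and $\Omega'=\operatorname{diag}(2R,r,\dots,r)$, so that $\delta(\Omega,\Omega')<1$. As $r\to\infty$, the Gaussian component dominates and the difference of the losses tends to $(R-\log2)/2$. Hence $\kappa=\infty$. At any Mahalanobis distance, there are parameter values for which the observation is treated as Gaussian.

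## 4 Concluding remarks

We have shown that a coherent, uniformly robust posterior retains, in the worst case, information of at most the order of the number of vertices. The Gaussian posterior retains one unit for every vertex and every edge. The radial $\gamma$-posterior comes arbitrarily close to the optimum among equivariant procedures.

The results have three limitations. First, without equivariance the bounds concern the worst case over $\Theta_G$, and a procedure tuned to a known bounded region may do better there. Second, they apply to updates of the form (2). Pilot estimates of scatter, and nuisance parameters that are shared by the observations and then integrated out, generally lead outside this class and are natural routes to higher efficiency. Third, we have found the minimax value only for large complete graphs. Its dependence on the structure of a general graph remains open.

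## Appendix A Proofs of lemmas and proposition

**Proof of Lemma 1:** Identify symmetric matrices with quadratic forms, so that $L_G$ is spanned by the $y_j^2$ and by the $y_jy_k$ with $jk\in E$. Let $\mathcal O$ be the closure of $\{B^\top L_GB:B\text{ nonsingular}\}$ in the Grassmannian of $d$-dimensional subspaces. It is closed and invariant under linear changes of variables.

Suppose that $L_{G'}\in\mathcal O$, and that $G'$ has an edge $ij$ for which $N[i]$ and $N[j]$ are not nested. Label its ends so that $\deg j\ge\deg i$, and put $W=N[i]\setminus N[j]\neq\emptyset$.

Substitute $y_i+\tau y_j$ for $y_i$. The image of $L_{G'}$ is spanned by the original monomials, except that $y_iy_k$ is replaced by $y_jy_k+\tau^{-1}y_iy_k$ for $k\in W$. Letting $\tau\to\infty$ shows that $L_{G''}\in\mathcal O$, where $G''$ has the edges $jk$ in place of $ik$ for $k\in W$.

This step preserves the number of edges and increases the sum of the squared degrees by $2|W|(\deg j-\deg i+|W|)>0$. Starting from $G$, the process therefore stops at a graph $G_0$ in which adjacent vertices have nested closed neighborhoods.

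Relabel its vertices in order of nonincreasing degree. This gives the first property and keeps $L_{G_0}$ in $\mathcal O$. Choose $B_m$ with $B_m^\top L_GB_m\to L_{G_0}$, and let $\Phi_m$ be the Frobenius projection of $L_{G_0}$ onto $B_m^\top L_GB_m$. These maps give the second property for all large $m$. ∎

**Proof of Lemma 2:** *Step 1: averaging sets.* Let $\mu$ be a left Haar measure on $\mathcal T$. This group is solvable, hence amenable. By Emerson and Greenleaf (1967), for every compact $C\subset\mathcal T$ and $\varepsilon>0$, there is a compact $U$ with $\mu(U)>0$ and $\mu(CU)\le(1+\varepsilon)\mu(U)$.

Choose increasing symmetric compact neighborhoods $C_m$ of $I$ that eventually contain any compact set. Choose $U_m$ as above with $\mu(C_m^2U_m)\le(1+1/m)\mu(U_m)$. Put $F_m=C_mU_m$ and $D_m=C_m^2U_m\setminus U_m$. For $c\in C_m$ we have $U_m\subseteq cF_m\subseteq C_m^2U_m$. Hence, for any function $\chi$ integrable on $C_m^2U_m$,
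$$
\Big|\int_{F_m}\{\chi(cg)-\chi(g)\}\,d\mu(g)\Big|\le\int_{D_m}|\chi|\,d\mu,\qquad\frac{\mu(D_m)}{\mu(F_m)}\le\frac1m. \tag{8}
$$

*Step 2: transferring the loss.* Define $\ell_m(B_m^\top\Omega B_m,B_m^{-1}y)=\ell(\Omega,y)$. This change of variables preserves centering, $\mathcal I_*$ and every $\kappa_R$. Replacing $(B_m,\Phi_m)$ by a subsequence, we may assume that
$$
g^{-\top}\Phi_m(g^\top Ag)g^{-1}\to A \tag{9}
$$
uniformly over $g\in C_m^3U_m$ and $A$ in the unit ball of $L_{G_0}$. All estimates below are for large $m$ and are uniform over these $g$.

Put $\Omega_m(g)=\Phi_m(g^\top g)$, which is positive definite by (9), and $u_m(g,y)=-\ell_m(\Omega_m(g),y)$. Define $\Psi_m(g,z)\in\mathfrak t$ by
$$
\langle\Psi_m(g,z),X\rangle=\frac{d}{dt}u_m(e^{tX}g,g^{-1}z)\Big|_{t=0}.
$$
Define $S_m(g,z)$ in the same way from the Gaussian log-likelihood.

These are the images of the negative loss gradient and the score under the adjoint of the map $X\mapsto\Phi_m(g^\top(X+X^\top)g)$. By (9), this map has operator norm $1+o(1)$ into the tangent space at $\Omega_m(g)$. If $\varphi_{m,g}$ denotes the density of $\mathcal N_p(0,g\Omega_m(g)^{-1}g^\top)$, then
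$$
\int\Psi_m\varphi_{m,g}\,dz=0,\qquad\int\|\Psi_m-S_m\|^2\varphi_{m,g}\,dz\le d-\mathcal I_*+o(1),\qquad\int\|\Psi_m\|^2\varphi_{m,g}\,dz\le4d+o(1). \tag{10}
$$
Let $\varphi$ be the standard normal density. On every ball $\mathcal B\subset\mathbb R^p$, (9) gives $S_m\to S$ and $\varphi_{m,g}/\varphi\to1$ uniformly. In particular,
$$
\int_{\mathcal B}\|\Psi_m(g,z)\|^2dz=O(1). \tag{11}
$$

*Step 3: properties (a) and (b).* Let
$$
\bar\Psi_m(z)=\frac1{\mu(F_m)}\int_{F_m}\Psi_m(g,z)\,d\mu(g).
$$
By (11), a subsequence converges weakly in $L_2$ on every ball to some $\Psi$. Jensen's inequality, weak lower semicontinuity and (10) give
$$
\int_{\mathcal B}\|\Psi-S\|^2\varphi\,dz\le d-\mathcal I_* .
$$
The first and third parts of (10), with the Cauchy–Schwarz inequality, give
$$
\Big\|\int_{\mathcal B}\Psi\varphi\,dz\Big\|\le2\sqrt d\Big(\int_{\mathcal B^c}\varphi\,dz\Big)^{1/2}.
$$
Letting $\mathcal B$ increase to $\mathbb R^p$ proves (a) and (b).

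*Step 4: property (c).* Fix $a>0$, $r>1$ and $0<\theta<1$, and put
$$
W_m(g,z)=u_m(rg,g^{-1}z)-u_m(g,g^{-1}z)=\int_0^{\log r}\langle\Psi_m(e^tg,e^tz),I\rangle\,dt .
$$
Let $g\in F_m$ and $\|z\|\ge a$, and let $X$ satisfy $Xz=0$ and $\|X\|\le\theta$. Then $y=g^{-1}z$ also equals $(e^{tX}g)^{-1}z$ for every $t$. Therefore
$$
\int_0^1\langle\Psi_m(e^{tX}g,z),X\rangle\,dt=\{u_m(re^Xg,y)-u_m(rg,y)\}+W_m(g,z)-W_m(e^Xg,z), \tag{12}
$$
since both sides equal $u_m(e^Xg,y)-u_m(g,y)$.

For large $m$, the path $t\mapsto\Omega_m(re^{tX}g)$, $0\le t\le1$, has length at most $\theta(1+o(1))\le1$. Also $y^\top\Omega_m(rg)y\ge r^2a^2/2$. The term in braces is thus at most $\kappa_{r^2a^2/2}$ in absolute value.

Average (12) over $g\in F_m$ and apply (8) with $c=e^{tX}$ and $c=e^X$. The resulting error bound does not depend on $X$. Taking the supremum over $X$ gives, for almost every $z$ with $\|z\|\ge a$,
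$$
\theta\|P_z\bar\Psi_m(z)\|\le\kappa_{r^2a^2/2}+\frac1{\mu(F_m)}\int_{D_m}\{\|\Psi_m(g,z)\|+|W_m(g,z)|\}\,d\mu(g).
$$
By (8) and (11), the integral of the last term over any bounded set of $z$ is $O(1/m)$. Weak lower semicontinuity on bounded Borel sets then gives $\theta\|P_z\Psi(z)\|\le\kappa_{r^2a^2/2}$ almost everywhere on $\{\|z\|\ge a\}$. Letting $r\to\infty$, $\theta\to1$ and $a\to0$ along sequences proves (c).

*Step 5: property (d).* Let $G$ be complete. For $b=(b_2,\dots,b_p)$, let $g_b\in\mathcal T$ be the identity matrix with $b$ inserted below the diagonal in the first column. Then $g_bg_{b'}=g_{b+b'}$, and
$$
\frac{\partial}{\partial b_j}u_m(g_bg,g^{-1}z)=\Psi_{m,j1}(g_bg,g_bz).
$$
For every smooth compactly supported function $\zeta(b)$, integration by parts gives
$$
\int\{\Psi_{m,j1}(g_bg,g_bz)\,\partial_k\zeta(b)-\Psi_{m,k1}(g_bg,g_bz)\,\partial_j\zeta(b)\}\,db=0 .
$$

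Integrate this identity over $z$ in a bounded Borel set and average over $g\in F_m$. The map $z\mapsto g_bz$ preserves Lebesgue measure. By (8) and (11), replacing the first argument $g_bg$ by $g$ changes the result by $O(1/m)$. Passing to the weak limit shows that, for almost every $z$,
$$
\int\{\Psi_{j1}(g_bz)\,\partial_k\zeta(b)-\Psi_{k1}(g_bz)\,\partial_j\zeta(b)\}\,db=0 .
$$
Using a countable dense family of test functions, we may choose the exceptional set independently of $\zeta$. Since $g_bz=(z_1,z_2+z_1b_2,\dots,z_p+z_1b_p)^\top$, this is (d). ∎

**Proof of Proposition 1:** For each $\Omega$, the average $n^{-1}\sum_ie^{-\gamma y_i^\top\Omega y_i/2}$ lies in $[0,1]$ and converges almost surely to $|I+\gamma\Omega_0^{-1}\Omega|^{-1/2}$. By Fubini's theorem, with probability one the convergence holds for almost every $\Omega$. Dominated convergence gives $L_1$ convergence of the unnormalized densities. The limit has a positive integral, so the normalized densities converge as well. ∎

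## References

Arashi, M. and A. Sadeghkhani (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.

Bissiri, P. G., C. C. Holmes, and S. G. Walker (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 1103–1130.

Bondar, J. V. and P. Milnes (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 103–128.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Ann. Statist.* 43, 1568–1595.

Draisma, J., S. Kuhnt, and P. Zwiernik (2013). Groups acting on Gaussian graphical models. *Ann. Statist.* 41, 1944–1969.

Emerson, W. R. and F. P. Greenleaf (1967). Covering properties and Følner conditions for locally compact groups. *Math. Z.* 102, 370–384.

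Fujisawa, H. and S. Eguchi (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2053–2081.

Gagnon, P., A. Desgagné, and M. Bédard (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Anal.* 15, 389–414.

Hamura, Y., K. Irie, and S. Sugasawa (2022). Log-regularly varying scale mixture of normals for robust regression. *Comput. Statist. Data Anal.* 173, 107517.

Hamura, Y., K. Irie, and S. Sugasawa (2024). Posterior robustness with milder conditions: contamination models revisited. *Statist. Probab. Lett.* arXiv:2303.00281.

Hamura, Y., K. Irie, and S. Sugasawa (2025). Outlier-robust Bayesian multivariate analysis with correlation-intact sandwich mixture. arXiv:2508.18004.

Hirose, K., H. Fujisawa, and J. Sese (2017). Robust sparse Gaussian graphical modeling. *J. Multivariate Anal.* 161, 172–190.

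James, W. and C. Stein (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kalai, G. (2002). Algebraic shifting. *Adv. Stud. Pure Math.* 33, 121–163.

Kelmans, A. K. (1981). On graphs with randomly deleted edges. *Acta Math. Acad. Sci. Hungar.* 37, 77–88.

Letac, G. and H. Massam (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* 35, 1278–1323.

Marusic, J., M. Avella Medina, and C. Rush (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.

Nakagawa, T. and S. Hashimoto (2020). Robust Bayesian inference via $\gamma$-divergence. *Comm. Statist. Theory Methods* 49, 343–360.

Onizuka, T. and S. Hashimoto (2025). Robust Bayesian graphical modeling using $\gamma$-divergence. *J. Multivariate Anal.* arXiv:2312.07262.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

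Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. *Bayesian Anal.* 7, 867–886.
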